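# Zeroth-Order Mirror Ascent for Online Learning from Time-Average Rankings without Slow Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning from time-average rankings, an agent proposes a few actions per round and sees only a noisy ranking of them, based on the average utility each has delivered so far. Liu et al. (2026) obtained sublinear regret in this bandit problem when utilities vary slowly, and left open whether that assumption is needed at a constant noise level. This paper removes the assumption and shows that the minimax regret against an adaptive adversary is $\tilde\Theta(T^{6/7})$. The algorithm builds on an idea of Zhang and Ying (2024): recover a local value difference by inverting the preference link, then use it as a zeroth-order gradient. We also show that the usual normalization of one action's utility to zero is essential, since regret can be linear without it. With full information, the minimax regret is $\Theta(T^{5/6})$ against adaptive adversaries and $\Theta(T^{3/4})$ against oblivious ones.

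## 1 Introduction

Online learning underlies many systems that make repeated recommendations, and it is a standard tool for computing equilibria. Its algorithms expect a numerical payoff after each decision. People more readily give rankings, and a ranking often reflects their whole experience with each option. A diner who compares two restaurants is summarizing many meals. Liu et al. (2026) formalized this as *time-average ranking feedback*: proposed actions are ranked by a Plackett–Luce model whose scores are their empirical mean utilities.

**Drawbacks of Time-Average Feedback.** Regret depends on what the actions pay now, while rankings describe what they paid in the past. After $n$ uses of an action, one more use moves its score by $O(1/n)$. The score also covers only the rounds in which the action was proposed, so it can be far from the action's true average.

**Slow Variation.** For this bandit problem, Liu et al. proved linear regret when the Plackett–Luce temperature is of order $1/\log T$ or smaller. At constant temperature they proved sublinear regret, provided the utility sequence has sufficiently small total variation. This condition excludes even i.i.d. utilities of fixed positive variance. They left the remaining case open:

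> *At a constant temperature, can an agent achieve sublinear regret from bandit time-average rankings on arbitrary utility sequences?*

### 1.1 Main Contributions

Zhang and Ying (2024) optimize a policy from preferences without fitting a reward model. They query a comparison repeatedly, apply the inverse link to the trimmed frequency, and divide the resulting local value difference by the size of the perturbation that caused it. The division amplifies the estimation bias. They control it with a moderate perturbation and a negative term in the drift.

We apply this method along the time axis. Playing a fixed mixed strategy for a block of rounds perturbs the total utility that each action has delivered. We read each total before and after the block by inverting the link, and divide the difference by the probability of playing the action. This estimates the gradient of the block's payoff, however the utilities vary within the block.

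The answer to the question is yes. We also determine the optimal rates, for a fixed temperature and number of actions:

| Feedback | Adversary | Minimax regret |
|---|---|---|
| Bandit, at least three actions, one with zero utility | adaptive | $\tilde\Theta(T^{6/7})$ |
| Bandit, two actions, no such normalization | adaptive | $\Theta(T)$ |
| Full information | adaptive | $\Theta(T^{5/6})$ |
| Full information | oblivious | $\Theta(T^{3/4})$ |

The $T^{5/6}$ upper bound follows the full-information approach of Liu et al., and we claim no novelty for it. Our contributions are the $T^{6/7}$ and $T^{3/4}$ upper bounds and all four lower bounds.

### 1.2 Related Work

**Learning from Rankings.** The closest work is Liu et al. (2026). They also invert the logistic link and work with estimated totals over blocks. Their aim is to reconstruct the average utility vector for a stable full-information learner, and in the bandit case this uses slow variation. Maran et al. (2024) study noiseless rankings of empirical means and rule out sublinear adversarial regret.

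**Inverting the Link.** Chayti et al. (2026) construct unbiased inverse-link estimators for zeroth-order optimization. Aiyer and Shao (2026) study how often a comparison must be repeated under heterogeneous preferences. In both, the gap being estimated stays fixed during the repetitions. Here each comparison changes the scores and incurs regret.

**Tools from Online Learning.** We use log-barrier mirror descent (Foster et al., 2016). Creating a negative regret term proportional to the largest inverse probability is due to Agarwal et al. (2017) and Lee et al. (2020). Our additive bonus follows Foster et al. (2020). Viewing random perturbations as a smoothed potential follows Abernethy et al. (2014). Our adaptive adversary moves in the direction of the agent's estimation error, like the insider of Kyle (1985).

## 2 Preliminaries

**Online Protocol:** The actions are $0,\dots,A-1$, with $A\ge2$. In round $t\le T$, an adversary chooses $u_t\in[-1,1]^A$ and the agent simultaneously chooses a probability vector $c_t$. With $U_t=\sum_{s\le t}u_s$, the regret is
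$$R_T=\max_aU_T(a)-\sum_{t\le T}\langle c_t,u_t\rangle .$$
An *adaptive* adversary may use all earlier choices and rankings, as well as private randomness. An *oblivious* adversary fixes the sequence in advance.

**Bandit Feedback:** The agent fills $K\ge2$ slots with actions, with repetition allowed, and $c_t(a)$ is the fraction of slots holding $a$. The count, total and score of an action are
$$n_t(a)=\sum_{s\le t}c_s(a),\qquad S_t(a)=\sum_{s\le t}c_s(a)u_s(a),\qquad m_t(a)=\frac{S_t(a)}{n_t(a)} .$$
The agent observes only a ranking of the $K$ slots.

**Full-Information Feedback:** Here $c_t$ is unrestricted and all $A$ actions are ranked. We set $n_t(a)=t$, $S_t=U_t$ and $m_t=U_t/t$.

**Ranking Model:** Items are drawn without replacement, with probabilities proportional to $\exp(m_t(a)/\tau)$ for a known temperature $\tau>0$. In this Plackett–Luce model, an item holding $a$ precedes one holding $b$ with probability $\sigma(m_t(a)-m_t(b))$, where $\sigma(x)=1/(1+e^{-x/\tau})$.

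**Notation:** Let $\Delta=\sigma(-1)/2$, and let $\mathrm{trim}[\cdot]$ clip to $[\Delta,1-\Delta]$. On this interval $\sigma^{-1}$ has Lipschitz constant $L=\tau/(\Delta(1-\Delta))$, which satisfies $2\le L\le6\tau e^{1/\tau}$.

## 3 Algorithms for Learning from Time-Average Rankings

We present ZMA for bandit feedback, followed by NEH for full information.

### 3.1 ZMA: Zeroth-Order Mirror Ascent from Rankings

Let $\Omega$ be the set of probability vectors with all entries at least $1/T$. The Bregman divergence of the log barrier is
$$D(q,p)=\sum_a\Big(\frac{q(a)}{p(a)}-1-\log\frac{q(a)}{p(a)}\Big).$$

> **Algorithm 1 (ZMA).** Parameters: block length $w$, query count $M$, bonus scale $B$.
>
> Start with $p_1$ uniform, $\hat S_0=0$ and $\rho_0(a)=A$. For $j=1,\dots,J=\lfloor T/w\rfloor$:
>
> 1. In each of $w-(A-1)M$ *play rounds*, draw $a_t\sim p_j$ afresh and put it in all slots.
> 2. For each $a\ne0$, propose $(a,0,\dots,0)$ for $M$ *query rounds*. Let $f_j(a)$ be the fraction in which slot 1 precedes slot 2.
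> 3. Set $\hat S_j(a)=n_{jw}(a)\,\sigma^{-1}(\mathrm{trim}[f_j(a)])$ for $a\neq 0$, and $\hat S_j(0)=0$.
> 4. Set $\hat g_j(a)=(\hat S_j(a)-\hat S_{j-1}(a))/p_j(a)$.
> 5. Set $\rho_j(a)=\max\{\rho_{j-1}(a),1/p_j(a)\}$ and $v_j=\hat g_j+B(\rho_j-\rho_{j-1})$.
> 6. Update $p_{j+1}=\arg\max_{p\in\Omega}\{\langle p,v_j\rangle-8B\,D(p,p_j)\}$.
>
> Play arbitrarily in any remaining rounds.

**Value Inference:** Steps 2 and 3 apply the estimator of Zhang and Ying, with action $0$ as the reference.

**Gradient Approximation:** A play round adds $p_j(a)u_t(a)$ to $S_t(a)$ in expectation. Step 4 therefore estimates the sum of $u_t(a)$ over the block. Its error is amplified by $1/p_j(a)$, and the bonus in Step 5 offsets that error.

### 3.2 NEH: Noise-Equalized Hedge from Rankings

Let $\kappa(p)=\tau^2/(p(1-p))$. Its maximum on $[\Delta,1-\Delta]$ is $\kappa^*=\tau L$.

> **Algorithm 2 (NEH).** Parameters: query count $M$, learning rate $\eta$.
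>
> Use blocks of length $w=(A-1)M$, and play uniformly in the first. At the end $t=jw$ of block $j$:
>
> 1. Assign the actions $a\ne0$ to fixed disjoint groups of $M$ rounds of the block. Let $\hat p(a)$ be the trimmed fraction of its rounds in which $a$ preceded $0$.
> 2. Draw independent $\zeta(a)\sim\mathcal N\big(0,[T^2\kappa^*-t^2\kappa(\hat p(a))]/M\big)$.
> 3. Set $\hat U_j(a)=t\,\sigma^{-1}(\hat p(a))+\zeta(a)$ for $a\neq 0$, and $\hat U_j(0)=0$.
> 4. Throughout the next block, play $c(a)\propto\exp(\eta\hat U_j(a))$.

**Noise Equalization:** The variance of an inverse-link estimate depends on the unknown score. Step 2 raises it to a common level. Against an oblivious adversary, the total error then acts like a fixed Gaussian smoothing of the potential.

## 4 Theoretical Analysis: Minimax Regret

### 4.1 Assumptions

We use the normalization of Liu et al. and place no condition on how the utilities change.

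**Assumption 1.** $u_t(0)=0$ for every $t$.

With full information, this can be arranged by subtracting $u_t(0)$, which at most doubles the range. With bandit feedback the subtraction changes the rankings, because different actions are averaged over different rounds.

### 4.2 Regret Bounds and Equilibrium Computation

**Theorem 1.** *Suppose Assumption 1 holds. For $\delta\in(0,1)$, let $\ell=\log(3AT/\delta)$ and*
$$w=\lceil(L^2\ell)^{2/7}T^{5/7}\rceil,\qquad M=\lceil2w^{3/2}T^{-1/2}\rceil,\qquad B=6\sqrt{ATw}.$$
*Run ZMA if $9A^2w\le T$, and play arbitrarily otherwise. For $T\ge2$ and any adaptive adversary, with probability at least $1-\delta$,*
$$R_T=O\big(A^{3/2}L^{2/7}\,T^{6/7}\,\ell^{1/7}\log T\big),$$
*where the hidden constant is universal.*

In the next two theorems, constants may depend on $A$, $K$ and $\tau$.

**Theorem 2.** *Suppose Assumption 1 holds and the feedback is full information.*

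*(a) With $M=\lceil T^{2/3}\rceil$ and $\eta=T^{-5/6}$, NEH has $\mathbb ER_T=O(T^{5/6})$ against adaptive adversaries.*

*(b) With $M=\lceil\sqrt T\rceil$ and $\eta=\sqrt M/T$, NEH has $\mathbb ER_T=O(T^{3/4})$ against oblivious adversaries.*

**Theorem 3.** *For all sufficiently large $T$, each of the following settings has a randomized adversary that forces the stated expected regret on every agent.*

*(a) Bandit feedback, $A\ge3$, Assumption 1, adaptive adversary: $\Omega(T^{6/7})$.*

*(b) Bandit feedback, $A=2$, without Assumption 1, adaptive adversary: $\Omega(T)$.*

*(c) Full information, Assumption 1, adaptive adversary: $\Omega(T^{5/6})$.*

*(d) Full information, Assumption 1, oblivious adversary: $\Omega(T^{3/4})$.*

The proofs are in the appendix.

**Insights behind the Rate:** Reading a total to accuracy $w$ means reading a score to accuracy $w/T$. This takes about $T^2/w^2$ queries in each of $T/w$ blocks. The regret thus has two parts,
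$$\underbrace{\sqrt{Tw}}_{\text{learning at resolution }w}+\underbrace{T^3/w^3}_{\text{querying the reference action}},$$
which balance at $w=T^{5/7}$. With full information, queries are free but must fit inside a block, which gives $w=T^{2/3}$.

**Corollary 1.** *Consider a game with payoffs in $[-1,1]$. Each player has at most $A$ actions, and its action $0$ always pays zero. Let $u_t^i(a)$ be player $i$'s payoff from $a$ against $\bigotimes_{k\ne i}c_t^k$. If all players run ZMA for $T=\tilde O(A^{21/2}L^2\epsilon^{-7})$ rounds, then $\frac1T\sum_t\bigotimes_ic_t^i$ is an $\epsilon$-coarse correlated equilibrium with high probability.*

Indeed, the other players form an adaptive adversary, and player $i$'s best fixed deviation gains exactly $R^i_T/T$. The claim follows from Theorem 1 and a union bound.

**Remarks on the Temperature.** For $3/\log T\le\tau\le1$, Theorem 1 gives regret $\tilde O(A^{3/2}T^{20/21})$. Combined with the hardness result of Liu et al., this places the threshold for learnability at temperature $\Theta(1/\log T)$.

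### 4.3 Technical Challenges and Proof Ideas

**Amplified Errors in ZMA:** Each reading has an error comparable to a whole block's utility, so adding up the errors gives a vacuous bound. However, each reading enters two consecutive gradients with opposite signs. After summation by parts, its error is weighted by the change in $1/p_j(a)$. The log barrier keeps relative changes small, and the remainder is covered by the bonus.

**Hiding from Cheap Comparisons:** A lower bound must handle agents that compare two good actions, which costs them almost nothing. Our adversary secretly changes the utility of the neglected action. Whenever that action is sampled, the adversary shifts the favored action's score by a matching amount. The secret then appears only in the common level of the two scores, and reading this level requires the costly reference action.

## 5 Conclusion

Slow variation is unnecessary for learning from bandit time-average rankings. Finite differences of inverse-link readings attain the optimal exponent $6/7$ against adaptive adversaries. The reference action, by contrast, cannot be dropped in general.

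**Limitations and Future Directions.** Our bandit lower bounds use an adversary that sees past proposals and rankings. Theorem 1 also covers oblivious adversaries, but we do not know the optimal bandit exponent against them. We have not optimized the logarithmic factors or the dependence on $A$, $K$ and $\tau$.

## A Proof Backbone: Error of an Inverse-Link Reading

The following lemma extends the estimation bound of Zhang and Ying to a score that moves while it is being read.

**Lemma 1.** *Under Assumption 1, fix $M$ rounds in $[t_0,t]$ in which $a$ is compared with $0$. Let $f$ be the fraction that $a$ wins, and let $\bar p$ be the average of $\sigma(m_s(a))$ over these rounds. Then*
$$|n_t(a)\sigma^{-1}(\bar p)-S_t(a)|\le2\big(n_t(a)-n_{t_0}(a)\big),$$
$$|\sigma^{-1}(\mathrm{trim}[f])-\sigma^{-1}(\bar p)|\le L|f-\bar p|,\qquad \mathbb P(|f-\bar p|>x)\le2e^{-2Mx^2}.$$

**Proof.** Omit the argument $a$. For $t_0\le s\le t$,
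$$|n_tm_s-S_t|=|(n_t-n_s)m_s-(S_t-S_s)|\le2(n_t-n_s).\tag{1}$$
The number $\sigma^{-1}(\bar p)$ lies between the smallest and largest $m_s$, which gives the first claim. Since $\bar p\in[2\Delta,1-2\Delta]$, trimming can only move $f$ toward $\bar p$, which gives the second. Given the past, $u_s$ and $c_s$, the win indicator has mean $\sigma(m_s)$. The Azuma–Hoeffding inequality gives the third. ∎

## B Proof of Theorem 1

Let $\Lambda=\sqrt{Tw}$, so that $B=6\sqrt A\Lambda$. It suffices to prove $R_T=O(AB\log T)$. If $9A^2w>T$, then $R_T\le2T\le6A\Lambda$ and we are done.

Otherwise, $T^{5/7}\le w\le T/(9A^2)$ and $L^2\ell\le w^{7/2}T^{-5/2}$. Hence $M\le3w^{3/2}T^{-1/2}$, and
$$AM\le w,\qquad JM\le3\Lambda,\qquad \ell\le w\le\Lambda,\qquad TL\sqrt{\ell/(2M)}\le w/2.\tag{2}$$

We need two concentration events. Let $e_j=\hat S_j-S_{jw}$, with $e_0=0$. From the first query of $a\neq0$ to the end of the block, its count grows by at most $M/K\le M/2$. By Lemma 1 and (2), with probability at least $1-2ATe^{-\ell}$,
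$$|e_j(a)|\le M+w/2\le w\quad\text{for all }j,a.\tag{3}$$

Next fix $a$ and an integer $1\le k\le T$. For a play round $t$ in block $j$, consider
$$u_t(a)\Big(1-\frac{\mathbb 1\{a_t=a\}}{p_j(a)}\Big)\mathbb 1\{1/p_j(a)\le k\}.$$
Given the past and $u_t$, this has mean zero and lies in an interval of length at most $k$. Its sum over play rounds therefore exceeds $k\sqrt{T\ell/2}$ with probability at most $e^{-\ell}$. Take a union bound over $(a,k)$ and use $k=\lceil\rho_J(a)\rceil\le2\rho_J(a)$. With probability at least $1-ATe^{-\ell}$, for all $a$,
$$\sum_{\text{play }t}\frac{u_t(a)\mathbb 1\{a_t=a\}}{p_j(a)}\ge\sum_{\text{play }t}u_t(a)-\sqrt2\,\Lambda\rho_J(a).\tag{4}$$

Both events hold with probability at least $1-\delta$, and the rest of the proof is deterministic. Put $G=3\sqrt Aw$ and $x_j(a)=p_{j+1}(a)/p_j(a)-1$. The next two lemmas are proved in Sections B.1 and B.2.

**Lemma 2 (Stability).** *Under (3), $\|x_j\|_2\le G/B$ for all $j$. Moreover, every $q\in\Omega$ satisfies $\sum_j\langle q-p_j,v_j\rangle\le8AB\log T+B$.*

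**Lemma 3 (Gradient Error).** *Under (3) and (4), every action satisfies $\sum_j\hat g_j(a)\ge\sum_{\text{play }t}u_t(a)-B\rho_J(a)$.*

The bonuses of action $a$ sum to $B(\rho_J(a)-A)$. Lemma 3 thus gives
$$\sum_jv_j(a)\ge\sum_{\text{play }t}u_t(a)-AB .$$
Let $a^*$ maximize $U_T$, and take $q(a)=1/T+(1-A/T)\mathbb 1\{a=a^*\}$. At most $AJM+w$ rounds are not play rounds, so
$$\sum_j\langle q,v_j\rangle\ge U_T(a^*)-2A-AJM-w-AB.\tag{5}$$

On the agent's side, the readings telescope: $\sum_j\langle p_j,\hat g_j\rangle=\sum_a\hat S_J(a)$. Also,
$$p_j(a)\big(\rho_j(a)-\rho_{j-1}(a)\big)=1-\frac{\rho_{j-1}(a)}{\rho_j(a)}\le\log\frac{\rho_j(a)}{\rho_{j-1}(a)} .$$
Since $\rho_J(a)\le T$, these facts and (3) give
$$\sum_j\langle p_j,v_j\rangle\le\sum_{t\le T}\langle c_t,u_t\rangle+w+Aw+AB\log T.\tag{6}$$
Combining (5), (6), Lemma 2 and (2),
$$R_T\le9AB\log T+(A+1)B+3A\Lambda+(A+2)w+2A=O(AB\log T).\qquad∎$$

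### B.1 Proof of Lemma 2

By (3), $\|\hat S_j-\hat S_{j-1}\|_2\le w+2\sqrt Aw\le G$, and $G\le B$ by (2). Set $x_0=0$. If $\rho_j(a)>\rho_{j-1}(a)$, then $j\ge2$ and
$$p_j(a)\big(\rho_j(a)-\rho_{j-1}(a)\big)\le1-\frac{p_j(a)}{p_{j-1}(a)}\le|x_{j-1}(a)| .$$
Assume inductively that $\|x_{j-1}\|_2\le G/B$. The vector with entries $p_j(a)v_j(a)$ then has Euclidean norm at most $2G$.

For $x>-1$ we have $x-\log(1+x)\ge x^2/(2(1+|x|))$. Comparing the objective of Step 6 at $p_{j+1}$ and at $p_j$ gives
$$\frac{4B\|x_j\|_2^2}{1+\|x_j\|_2}\le8B\,D(p_{j+1},p_j)\le\langle p_{j+1}-p_j,v_j\rangle\le2G\|x_j\|_2 .$$
Thus $\|x_j\|_2/(1+\|x_j\|_2)\le G/(2B)\le1/2$. This implies $\|x_j\|_2\le1$, and then $\|x_j\|_2\le G/B$, which completes the induction. It also follows that
$$\sum_j\langle p_{j+1}-p_j,v_j\rangle\le2JG^2/B\le B .$$

First-order optimality and the three-point identity for Bregman divergences give
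$$\langle q-p_{j+1},v_j\rangle\le8B\big(D(q,p_j)-D(q,p_{j+1})\big).$$
Sum over $j$ and use $D(q,p_1)=\sum_a\log\frac1{Aq(a)}\le A\log T$. ∎

### B.2 Proof of Lemma 3

Fix $a$ and omit it from the notation. The difference $\hat S_j-\hat S_{j-1}$ is the sum of the contribution of play rounds, the contribution of query rounds, and $e_j-e_{j-1}$.

The play rounds are covered by (4). The query rounds contribute at most $M$ in absolute value per block. Their total effect on $\sum_j\hat g_j$ is therefore at most $JM\rho_J\le3\Lambda\rho_J$. For the reading errors, summation by parts and Lemma 2 give
$$\Big|\sum_{j=1}^J\frac{e_j-e_{j-1}}{p_j}\Big|=\Big|\frac{e_J}{p_J}+\sum_{j<J}\frac{e_jx_j}{p_{j+1}}\Big|\le\Big(w+\frac{JwG}B\Big)\rho_J\le\frac32\Lambda\rho_J .$$
The three errors total at most $(\sqrt2+3+\tfrac32)\Lambda\rho_J\le B\rho_J$. ∎

## C Proof of Theorem 2

Let $\Psi(U)=\eta^{-1}\log\sum_ae^{\eta U(a)}$, so that NEH plays $\nabla\Psi(\hat U_j)$ in block $j+1$. The Hessian of $\Psi$ is $\eta(\mathrm{diag}(p)-pp^\top)$ with $p=\nabla\Psi$. Hence $\nabla\Psi$ is $\eta$-Lipschitz from $\ell_\infty$ to $\ell_1$, and
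$$\Psi(U_s)-\Psi(U_{s-1})\le\langle\nabla\Psi(U_{s-1}),u_s\rangle+\eta/2 .$$
Since $\Psi(U)\ge\max_aU(a)$, telescoping gives
$$\max_aU_T(a)-\sum_s\langle\nabla\Psi(U_{s-1}),u_s\rangle\le\Psi(0)+\eta T/2.\tag{7}$$

**Part (a).** For $s$ in block $j+1$, Lemma 1 and the variance of $\zeta$ give $\mathbb E\|\hat U_j-U_{s-1}\|_\infty=O(w+T/\sqrt M)$. By (7) and the Lipschitz property,
$$\mathbb ER_T=O\big(w+1/\eta+\eta T(w+T/\sqrt M)\big)=O(T^{5/6}).$$

**Part (b).** The utilities are fixed, so the rankings are independent across rounds. Fix a block ending at $t=jw$ and an action $a\ne0$, with $f$ and $\bar p$ as in Lemma 1. Define
$$\bar U_j(a)=t\sigma^{-1}(\bar p),\qquad \xi(a)=\eta\big(\hat U_j(a)-\bar U_j(a)\big),$$
and set $\bar U_j(0)=\xi(0)=0$. The vector $\bar U_j$ is deterministic, and $\|\bar U_j-U_t\|_\infty\le2w$. The coordinates of $\xi$ are independent because they use disjoint rounds.

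Let $h=f-\bar p$. Then $\mathbb Eh=0$ and $\mathbb E|h|^k=O(M^{-k/2})$ for $k\le3$. By (1), the win probabilities within the block differ by $O(w/t)$, so
$$M\,\mathbb Eh^2=\bar p(1-\bar p)+O(w^2/t^2).$$
Since $\bar p$ is at distance at least $\Delta$ from the trimming thresholds, Taylor's theorem gives
$$\sigma^{-1}(\hat p)-\sigma^{-1}(\bar p)=\frac{\tau h}{\bar p(1-\bar p)}+O(h^2),\qquad \kappa(\hat p)=\kappa(\bar p)+O(|h|).$$
(For $|h|>\Delta$, these hold by boundedness.) With $\eta=\sqrt M/T$, we obtain $\mathbb E\xi(a)=O(M^{-1/2})$, $\mathbb E|\xi(a)|^3=O(1)$, and
$$\mathbb E\xi(a)^2=\frac{t^2}{T^2}\kappa(\bar p)+\Big(\kappa^*-\frac{t^2}{T^2}\kappa(\bar p)\Big)+O\Big(M^{-1/2}+\frac{w^2}{T^2}\Big)=\kappa^*+O(M^{-1/2}).$$

Let $g(0)=0$, and let the other coordinates of $g$ be independent $\mathcal N(0,\kappa^*)$ variables. Define the smoothed potential $\Phi(U)=\mathbb E\Psi(U+g/\eta)$. The softmax map has bounded derivatives up to order three. Replacing $\xi(a)$ by $g(a)$ one coordinate at a time, and expanding to second order, gives
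$$\|\mathbb E\nabla\Psi(\hat U_j)-\nabla\Phi(\bar U_j)\|_1=O(M^{-1/2}).$$

The potential $\Phi$ inherits the smoothness of $\Psi$, and $\Phi\ge\Psi$ by Jensen's inequality. So (7) holds for $\Phi$, with $\Phi(0)=O(1/\eta)$. For $s$ in block $j+1$, we also have $\|\nabla\Phi(\bar U_j)-\nabla\Phi(U_{s-1})\|_1\le3\eta w$. Therefore
$$\mathbb ER_T=O\big(w+1/\eta+T/\sqrt M+\eta Tw\big)=O(T^{3/4}).\qquad∎$$

## D Proof of Theorem 3

Our adversaries do not depend on the agent's algorithm. We may therefore condition on its random seed and treat it as deterministic.

Let $T_0=\lfloor T/3\rfloor$. Each construction has an initial period followed by $J=\lfloor T_0/w\rfloor$ epochs of length $w\le T_0$, so that $T_0/2\le Jw\le T_0$. All utilities are zero after the last epoch.

Each epoch begins with a fresh uniform sign $\theta\in\{\pm1\}$. Within the epoch, let $\mathcal F_t$ contain the choices and rankings through round $t$, together with the signs of earlier epochs. Then $c_t$ is $\mathcal F_{t-1}$-measurable, and $u_t$ will be a function of $\theta$ and $\mathcal F_{t-1}$. Let $m_t^\pm$ be the scores that the observed history would produce under $\theta=\pm1$. Let $\mu_t=\mathbb E[\theta\mid\mathcal F_t]$, a martingale that starts the epoch at zero.

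The next two lemmas are proved in Section D.3.

**Lemma 4 (Posterior Movement).** *The value $\mu_t$ is a function of $\mathcal F_t$ that does not depend on the agent's algorithm. If $k$ items are ranked in round $t$, and $m_t^+-m_t^-$ varies by at most $d$ across them, then $|\mu_t-\mu_{t-1}|\le kd/(2\tau)$.*

**Lemma 5 (Fluctuation).** *Let $Z_1,\dots,Z_J$ be martingale differences with $|Z_j|\le w/4$, and let $W=\sum_jZ_j$. If $\sum_j\mathbb P(|Z_j|\ge w/32)\ge J/2$, then $\mathbb EW^+\ge2^{-16}w\sqrt J$.*

The adaptive adversaries use the increments
$$z_t=(\theta-\mu_{t-1})/8,\qquad\text{which satisfy}\quad |z_t|\le1/4\quad\text{and}\quad\mathbb E[z_t\mid\mathcal F_{t-1}]=0 .$$

### D.1 Bandit Feedback: Parts (a) and (b)

**Construction.** Two actions are *live*. All others are *null* and always have utility zero. In part (a), action $0$ is null. In part (b), there are no null actions. Put $\epsilon=2^{-17}w\sqrt J/T\le1/4$.

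1. For $T_0$ rounds, both live actions pay $1/2$. At the end, call the one with the larger count $b$ and the other $a$, breaking ties arbitrarily.
2. For the next $T_0$ rounds, $a$ pays $1/2+\epsilon$ and $b$ pays $1/2$.
3. In the epochs, these base utilities continue, and $z_t$ is added to the utility of one *marked* live action.

For a live action $x$, let $Y_t(x)$ be the sum of $c_s(x)$ over the rounds $s\le t$ of the current epoch in which $x$ was marked. Let $y_t(x)=Y_t(x)/n_t(x)$, with $0/0=0$. Both are reset to zero when an epoch starts. In round $t$, mark $b$ if $y_{t-1}(b)\le y_{t-1}(a)$, and mark $a$ otherwise. The mark is $\mathcal F_{t-1}$-measurable, and
$$m_t^+(x)-m_t^-(x)=y_t(x)/4.\tag{8}$$

**Regret Decomposition.** Let $V\ge0$ be the agent's regret against $a$ computed with the base utilities, that is, without the $z_t$. Let $s_t=1$ when $b$ is marked and $s_t=-1$ otherwise. Let $Z_j$ be the sum of $s_tz_t$ over epoch $j$, and let $W=\sum_jZ_j$.

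The $Z_j$ are martingale differences bounded by $w/4$. The increments $z_t$ contribute zero in expectation both to $U_T(a)$ and to the agent's payoff. Since $U_T(b)-U_T(a)\ge W-\epsilon T$,
$$\mathbb ER_T\ge\mathbb EV+\mathbb E(W-\epsilon T)^+.\tag{9}$$

Set
$$Q=\frac{\tau^2T_0^2}{16K^2w^2},\qquad r_0=\min\Big\{\frac{\epsilon Jw}{1600K},\ \frac{JQ}{16K}\Big\},$$
omitting the second entry of the minimum in part (b). We claim that $\mathbb ER_T\ge r_0$ whenever $w\ge200$ and $T_0\ge16K^2/\tau^2$. By (9), we may assume $\mathbb EV\le r_0$.

**The Agent Rarely Explores.** Let $\mathcal E$ be the event that both live counts are at least $T_0/4$ at time $2T_0$. If the count of $b$ is smaller, then null actions filled more than half the slots of phase 1, so $V\ge T_0/4$. If the count of $a$ is smaller, then phase 2 gives $V\ge3\epsilon T_0/4$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le1/8$.

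Call a round of an epoch a *deviation* if some slot does not hold $a$, and a *null round* if some slot holds a null action. A deviation adds at least $\epsilon/K$ to $V$, and a null round adds at least $1/(2K)$. So, in expectation, at most $J/8$ epochs have more than $w/200$ deviations. Likewise, at most $J/8$ have more than $Q$ null rounds.

**The Live Scores Move Together.** Work on $\mathcal E$. In one round, the marked action's $y$ rises by an amount in $[0,4c_t(x)/T_0]$, where $x$ is that action. The other action's $y$ falls by an amount in the corresponding interval. The marked action had the smaller value, so induction gives
$$|y_t(a)-y_t(b)|\le4/T_0.\tag{10}$$
Also, $0\le y_t(x)\le4w/T_0$. By (8) and Lemma 4, $\mu_t$ moves by at most $Kw/(2\tau T_0)$ in a null round, and by at most $K/(2\tau T_0)$ in any other round.

Stop the martingale just before the number of null rounds in the epoch would exceed $Q$. This is a stopping time because proposals are predictable. By Doob's inequality, the stopped martingale leaves $[-1/2,1/2]$ with conditional probability at most
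$$\frac{K^2}{\tau^2T_0^2}(w+Qw^2)\le\frac18 .$$

Call an epoch *good* if $\mathcal E$ holds, it has at most $w/200$ deviations, and $|\mu_t|\le1/2$ throughout. The four bounds above show that the expected number of good epochs is at least $J/2$.

**Good Epochs Fluctuate.** Consider a good epoch with $N$ deviations. At its end, $Y(b)\le N$, and (10) gives
$$Y(a)\le3T_0\Big(\frac{4N}{T_0}+\frac4{T_0}\Big)=12(N+1).$$
Every round that marks $a$ is either a deviation or adds one to $Y(a)$. The number $r$ of such rounds is therefore at most $13N+12\le w/8$. Since $\theta z_t\in[1/16,3/16]$ throughout the epoch,
$$\theta Z_j\ge\frac{w-r}{16}-\frac{3r}{16}\ge\frac w{32}.$$
Lemma 5 gives $\mathbb EW^+\ge2\epsilon T$. By (9), $\mathbb ER_T\ge\epsilon T\ge r_0$, which proves the claim.

**Choice of the Epoch Length.** We have $\epsilon Jw=\Omega(\sqrt{Tw})$ and $JQ=\Omega(T^3/w^3)$. Taking $w=\lceil T^{5/7}\rceil$ proves part (a). In part (b) the second term is absent, and taking $w=T_0$ gives $\Omega(T)$. ∎

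### D.2 Full Information: Parts (c) and (d)

All utilities are zero for the first $T_0$ rounds. In the epochs, only action $1$ has nonzero utility.

**Part (c).** Set $u_t(1)=z_t$ and $w=\lfloor(\tau T_0/A)^{2/3}\rfloor$. Lemma 4 applies with $k=A$ and $d=w/(4T_0)$. By Doob's inequality, $|\mu_t|$ exceeds $1/2$ during a given epoch with probability at most $A^2w^3/(16\tau^2T_0^2)\le1/16$. If it does not, the epoch's sum $Z_j=\sum z_t$ satisfies $\theta Z_j\ge w/16$. The agent's expected payoff is zero, so Lemma 5 gives
$$\mathbb ER_T=\mathbb EW^+=\Omega(\sqrt{Tw})=\Omega(T^{5/6}).$$

**Part (d).** Set $u_t(1)=\theta$, which is oblivious, and $w=\lfloor\tau\sqrt{T_0}/(10A)\rfloor$. Lemma 4 with $d=2w/T_0$ gives
$$\mathbb E|\mu_t|\le(\mathbb E\mu_t^2)^{1/2}\le Aw^{3/2}/(\tau T_0).$$
The agent's expected payoff is therefore at most $\sum_t\mathbb E|\mu_{t-1}|\le Aw^{3/2}/\tau\le\sqrt{wT_0}/10$.

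A sum of $J$ independent signs has expected absolute value at least $\sqrt{J/3}$, by (11) below. So the best action earns at least $w\sqrt{J/12}\ge\sqrt{wT_0}/5$ in expectation. Hence $\mathbb ER_T\ge\sqrt{wT_0}/10=\Omega(T^{3/4})$. ∎

### D.3 Proofs of Lemmas 4 and 5

**Lemma 4.** The agent's choices are determined by earlier observations. Bayes' rule therefore gives $\mu_t=\tanh(\lambda_t/2)$, where $\lambda_t$ sums the log-likelihood ratios of the epoch's rankings under $m_s^+$ and $m_s^-$. This recursion does not involve the agent's algorithm.

A ranking's probability is a product of at most $k$ softmax probabilities. The logarithm of each changes by at most $d/\tau$ between the two score vectors. So $|\lambda_t-\lambda_{t-1}|\le kd/\tau$, and the claim follows because $\tanh$ is 1-Lipschitz. ∎

**Lemma 5.** Orthogonality of martingale differences gives $\mathbb EW^2\ge2^{-11}Jw^2$. Azuma's inequality gives $\mathbb P(|W|>x)\le2\exp(-8x^2/(Jw^2))$, and integrating yields $\mathbb EW^4\le J^2w^4/16$. By Hölder's inequality,
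$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}.\tag{11}$$
The right side is at least $2^{-15}w\sqrt J$. Finally, $\mathbb EW=0$ implies $\mathbb EW^+=\mathbb E|W|/2$. ∎
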